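\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\def\E{{\mathbb E}}
\def\hE{\widehat{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\eC{\widehat{C}}
\def\hg{\hat{g}}
\def\hmu{\hat{\mu}}
\def\htheta{\hat{\theta}}
\def\alg{{\sf Alg}}
\def\rlr{{\sf Rlr}}
\def\eps{\epsilon}
\def\psucc{{\rm P}_{\rm succ}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{On the failure of regularized logistic regression\\ for Ising models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery of the graph of a ferromagnetic Ising model by
$\ell_1$-regularized logistic regression. Bento and Montanari showed that this
method fails on some graphs of maximum degree $\Delta>3$ once the coupling
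exceeds $K/\Delta$, for a numerical constant $K$ and all `reasonable'
regularization parameters. We give a short, elementary proof. It yields $K=2$,
covers $\Delta=3$, and needs no assumption on the regularization parameter. The
main step is a one-variable inequality for the complete bipartite graph
$K_{2,\Delta}$.
\end{abstract}

\section{Introduction and main results}

Let $G=(V,E)$ be a simple graph on $p$ vertices and let $\theta>0$. The
\emph{ferromagnetic Ising model} gives a configuration $x\in\{+1,-1\}^V$ the
probability
\begin{equation}
\mu_{G,\theta}(x)=\frac{1}{Z_{G,\theta}}\exp\Big\{\theta\sum_{(i,j)\in E}x_ix_j\Big\}\,.
\end{equation}
A structural learning algorithm $\alg$ receives $n$ independent samples from
$\mu_{G,\theta}$ and tries to return $G$. Write $\psucc$ for the probability that
it does so. For a tolerance $\delta\in(0,1)$, its sample complexity is
\begin{equation}
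n_{\alg}(G,\theta)=\inf\{n\ge 1:\ \psucc\ge 1-\delta\}\,.
\end{equation}

This paper concerns the regularized logistic regression algorithm
$\rlr(\lambda)$ of Ravikumar, Wainwright and Lafferty \cite{RWL}, which is
recalled in Section \ref{sec:results}. Bento and Montanari showed that it learns
all graphs of maximum degree $\Delta$ when $\theta\Delta$ is small. Their main
result \cite[Theorem 2.8]{BM11} is the following converse.
\begin{quote}
\emph{For some numerical constant $K$, all $\Delta>3$ and all $\theta>K/\Delta$,
one can find graphs $G$ with degrees at most $\Delta$ on which $\rlr(\lambda)$
fails with high probability, and $n_{\rlr(\lambda)}(G,\theta)=\infty$, whenever
$\lambda$ is reasonable.}
\end{quote}
Here `reasonable' means that $\lambda$ tends to zero as $n$ grows, and that for
large $n$ the algorithm learns stars, padded with isolated vertices, with
probability above $1/2$. We prove this statement with $K=2$, for all
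$\Delta\ge 3$ and all $\lambda\ge 0$. The only tools are elementary convexity and
the central limit theorem.

\subsection{A toy example}\label{sec:toy}

The whole proof rests on the graph that serves as an illustration in
\cite[Section 1.1]{BM11}. Fix $\Delta\ge 3$ and let $H=K_{2,\Delta}$. It has two
non-adjacent \emph{hubs} $1$ and $2$, each joined to all vertices of
$S=\{3,\dots,\Delta+2\}$. Let $X$ have law $\mu_{H,\theta}$ and put
$M=\sum_{j\in S}X_j$. Given the spins in $S$, the hub spins are independent, each
with mean $\tanh\theta M$. Hence the correlation along an edge and the
correlation between the hubs are
\begin{equation}\label{eq:rhosigma}
\rho\equiv\E\{X_1X_3\}=\E\Big\{\frac{M}{\Delta}\tanh\theta M\Big\}>0\,,\qquad
\sigma\equiv\E\{X_1X_2\}=\E\{\tanh^2\theta M\}\,.
\end{equation}
Let $\theta_T(\Delta)$ be the positive solution of
\begin{equation}\label{eq:threshold}
(\cosh 2\theta)^{\Delta-1}=e^{2\theta}\,.
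\end{equation}
A few lines of calculation (Appendix \ref{app:corr}) show that this solution is
unique, that $\theta_T(\Delta)<2/\Delta$, and that
\begin{equation}\label{eq:corr}
{\rm sign}(\sigma-\rho)={\rm sign}\big(\theta-\theta_T(\Delta)\big)\,,\qquad
\E\{X_jX_k\}=\rho\tanh 2\theta\quad\mbox{for distinct } j,k\in S\,.
\end{equation}

Suppose that $\sigma>\rho$, and regress $X_1$ on the other spins, using
infinitely many samples. As the penalty is lowered, the first variable to be
selected is the one most correlated with $X_1$. This is the non-neighbor $X_2$.
The point of our proof is that the single inequality $\sigma>\rho$ also controls
every smaller value of the penalty.

\subsection{Outline of the paper}

Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves
the main theorem in three steps. First, with exact expectations in place of
sample averages, the coefficient of $X_2$ is at least on the verge of becoming
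positive for every $\lambda\le\sigma$. Second, an upward fluctuation of the
empirical correlation of $X_1$ and $X_2$ therefore defeats all $\lambda$ at once.
This gives a failure probability on $H$ bounded away from zero. Third, taking
many disjoint copies of $H$ makes the success probability exponentially small.
Appendix \ref{app:success}, which the main theorem does not use, shows that the
threshold $\theta_T(\Delta)$ is exact for these graphs.

The proof in \cite{BM11} works instead with random regular graphs. It expands
the optimality conditions around the true parameter, controlling the empirical
Hessian and the remainder, to show that an `incoherence condition' is necessary
for success. It disproves that condition by means of the local weak limit of the
Ising measure \cite{MMS}, tree recursions, and asymptotic expansions in $\theta$
and $\Delta$. Small values of $n\lambda^2$ need a separate lemma, and small values
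of $n$ need the lower bound of \cite{BMS}. None of these ingredients is used
here. That analysis does give information about random regular graphs in
particular, and \cite{BM11} also treats grids. These examples are not part of the
theorem stated above, and we do not reprove them.

\subsection{Further related work}

The theorem first appeared in the conference paper \cite{BM09}, with an outline
of the same argument. We are not aware of a different proof. The closest
precedent for ours is \cite[Appendix D.3]{BM11}. There Bento and Montanari solve
the infinite-sample problem on $K_{2,\Delta}$ numerically. They observe that all
penalties fail exactly when the hubs become more correlated than neighbors, and
they show that this crossing occurs at $\theta$ of order $1/\Delta$. They describe
their argument as a sketch, since it relies on numerical evaluation. The choice
of $H$ and the criterion $\sigma>\rho$ are thus theirs. We supply a proof of the
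criterion, and a bound that is uniform in $n$ and $\lambda$. They attribute a
similar example to Netrapalli et al.\ \cite{NBSS}. Meinshausen \cite{Mei} had used
a related four-vertex graph against the $\ell_1$-penalized Gaussian likelihood.

The necessity of incoherence conditions was established for the Lasso by Zhao
and Yu \cite{ZY} and by Zou \cite{Zou}. Versions for general convex losses are due
to Rocha, Wang and Yu \cite{RWY} and to Lee, Sun and Taylor \cite{LST}. These
results assume that the condition is violated, and bound the success probability
away from one. We do not invoke them, but the use of a Gaussian limit to obtain a
positive failure probability comes from this literature. The sign-change argument
in Lemma \ref{lem:population} is the classical one behind Chebyshev's inequality
for monotone functions.

The failure is specific to the algorithm. Bounded-degree Ising models can be
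learned efficiently at every temperature \cite{Bre,VMLC,KM}. Logistic regression
with an $\ell_1$ penalty or constraint also succeeds, provided that small
coefficients are discarded afterwards \cite{LVMC,WSD}.

\section{Results}\label{sec:results}

Let $\hE$ denote the average over the $n$ samples. For a vertex $r$ and a vector
$w\in\reals^{V\setminus r}$, write $\<w,x\>=\sum_{k\neq r}w_kx_k$. The negative
conditional log-likelihood of the spin at $r$ is the convex function
\begin{equation}
L_r(w)=\hE\big\{\log(2\cosh\<w,X\>)-X_r\<w,X\>\big\}\,.
\end{equation}
The algorithm $\rlr(\lambda)$, in the form studied in \cite{BM11}, is as follows.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Regularized Logistic Regression}(samples, penalty $\lambda\ge 0$)}\\
\hline
1: & For each $r\in V$, find a minimizer $\htheta_{r,\cdot}$ of $L_r(w)+\lambda\|w\|_1$;\\
2: & Return the graph that has an edge $(r,k)$ whenever $\htheta_{rk}>0$.\\
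\hline
\end{tabular}
\end{center}

We call $\htheta_{r,\cdot}$ the \emph{fit} at $r$. If there are several
minimizers, we take the one of least Euclidean norm; any rule that commutes with
sign changes of the variables would do. If there is none, which can happen only
for $\lambda=0$, the run counts as a failure.

Let $mH$ be the disjoint union of $m$ copies of $H$. Its maximum degree is
$\Delta$.

\begin{thm}\label{th:main}
Let $\Delta\ge 3$ and $\theta\ge 2/\Delta$, or more generally
$\theta>\theta_T(\Delta)$. There exists $c=c(\Delta,\theta)>0$ such that, for all
$m\ge 1$, $n\ge 1$ and $\lambda\ge 0$, the success probability of $\rlr(\lambda)$
on $mH$ satisfies
\begin{equation}\label{eq:main}
\psucc\le e^{-cm}\,.
\end{equation}
In particular, $n_{\rlr(\lambda)}(mH,\theta)=\infty$ as soon as
$e^{-cm}<1-\delta$, however $\lambda$ depends on $n$, $p$, $\theta$ and $\Delta$.
\end{thm}

\begin{remark}\label{rem:signed}
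The analysis in \cite{BM11} uses a stricter notion of success, in which each fit
must be positive on the true neighbors and zero elsewhere. For that notion,
\eqref{eq:main} holds even if $\lambda$ and the minimizers are chosen arbitrarily
after seeing the samples.
\end{remark}

The range of $\theta$ cannot be extended below $\theta_T(\Delta)$ for these graphs.

\begin{propo}\label{pr:success}
If $\Delta\ge 3$ and $0<\theta<\theta_T(\Delta)$, there exists $\lambda>0$ such
that, on every graph $mH$, the success probability of $\rlr(\lambda)$ tends to $1$
as $n\to\infty$.
\end{propo}

For $\Delta=3$, Eq.~\eqref{eq:threshold} gives $\theta_T\approx 0.609$, in
agreement with the value $0.61$ found numerically in \cite[Appendix D.3]{BM11}.

\section{Proofs}\label{sec:proofs}

\subsection{Notation and preliminary remarks}

Put $\eC_{rk}=\hE\{X_rX_k\}$. The components of $-\nabla L_r$, and their
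counterparts with exact expectations, are
\begin{equation}
\hg_{r,k}(w)=\hE\big\{X_k(X_r-\tanh\<w,X\>)\big\}\,,\qquad
g_{r,k}(w)=\E\big\{X_k(X_r-\tanh\<w,X\>)\big\}\,.
\end{equation}
We drop the index $r$ when $r$ is the hub $1$ of $H$. A vector $w$ minimizes
$L_r(w)+\lambda\|w\|_1$ if and only if
\begin{equation}\label{eq:kkt}
\hg_{r,k}(w)\in\lambda\,\partial|w_k|\qquad\mbox{for all }k\neq r\,,
\end{equation}
where $\partial|t|=\{{\rm sign}(t)\}$ for $t\ne 0$ and $\partial|0|=[-1,1]$. This
relation is monotone: if $z\in\partial|t|$ and $z'\in\partial|t'|$, then
$(t-t')(z-z')\ge 0$.

In the rest of this section $\theta>\theta_T(\Delta)$, so that $\sigma>\rho$.

\subsection{Proof of Theorem \ref{th:main}: failure for every penalty}

We use two lemmas about the single graph $H$. The first involves no sampling.
It gives a vector, supported on the true neighbors of hub $1$, that is optimal in
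those coordinates and leaves no slack in coordinate $2$.

\begin{lemma}\label{lem:population}
For each $\lambda\in[0,\sigma]$ there exists $a\in[0,\theta]$ such that the vector
$v$ with $v_2=0$ and $v_j=a$ for $j\in S$ satisfies
\begin{equation}
g_j(v)\in\lambda\,\partial|v_j|\quad\mbox{for }j\in S\,,\qquad g_2(v)\ge\lambda\,.
\end{equation}
\end{lemma}

The second lemma is deduced from the first. Call a sequence of $n$ samples on $H$
\emph{bad} if there is no $\lambda\ge 0$, and no choice of minimizers, for which
$\rlr(\lambda)$ returns $H$.

\begin{lemma}\label{lem:bad}
There exists $c_0=c_0(\Delta,\theta)>0$ such that, for every $n\ge 1$, a sequence
of $n$ independent samples from $\mu_{H,\theta}$ is bad with probability at least
$c_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main} and Remark \ref{rem:signed}]
Given samples on $mH$, let $B$ be the set of copies on which the restricted
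samples are bad. Each copy belongs to $B$ independently, with probability at
least $c_0$.

Consider a successful run. If the fits at all vertices of some copy vanish
outside that copy, then they also minimize the costs for that copy alone, and
they return $H$. Such a copy is not in $B$. Success in the sense of Remark
\ref{rem:signed} therefore forces $B=\emptyset$, which has probability at most
$e^{-c_0m}$.

For the theorem we must also allow negative coefficients between copies, since
these create no edge. For $s\in\{+1,-1\}^m$, let $T_s$ multiply the spins of each
copy $\alpha$ by $s_\alpha$, in all samples. This preserves the probability of the
data. It also preserves $B$, because the costs for a single copy are unchanged.
For $r$ in copy $\alpha$ and $k$ in copy $\beta$, it multiplies $\htheta_{rk}$ by
$s_\alpha s_\beta$.

Take an orbit $\{T_sD\}$ that contains a successful data set $D$. As shown above,
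for each $\alpha\in B$ some fit in copy $\alpha$ has a nonzero coefficient in
another copy $\beta(\alpha)$. This coefficient is negative, since $D$ is
successful. So $T_sD$ can be successful only if $s_\alpha=s_{\beta(\alpha)}$ for
all $\alpha\in B$. A spanning forest of the graph with edges
$(\alpha,\beta(\alpha))$ covers $B$, and hence has at least $|B|/2$ edges. Each of
these edges halves the number of admissible $s$. Thus at most a fraction
$2^{-|B|/2}$ of any orbit is successful, and
\[
\psucc\le\E\,2^{-|B|/2}\le\big(1-c_0(1-2^{-1/2})\big)^m\le e^{-c_0m/4}\,.
\]
Both claims follow with $c=c_0/4$.
\end{proof}

\subsubsection{Proofs of the two lemmas}

\begin{proof}[Proof of Lemma \ref{lem:population}]
If $\rho\le\lambda\le\sigma$, take $a=0$, for which $g_j(v)=\rho$ and
$g_2(v)=\sigma$. Now let $\lambda<\rho$. Conditioning on the spins in $S$ and
using their symmetry, we get, for $j\in S$,
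\[
g_j(v)=\E\Big\{\frac{M}{\Delta}\,(\tanh\theta M-\tanh aM)\Big\}\,,\qquad
g_2(v)=\E\big\{\tanh\theta M\,(\tanh\theta M-\tanh aM)\big\}\,.
\]
The first expression is continuous in $a$, equals $\rho$ at $a=0$, and vanishes at
$a=\theta$. Choose $a\in(0,\theta]$ at which it equals $\lambda$. Then
$g_2(v)-\lambda=\E\{f(|M|)\,q(|M|)\}$, where
\[
f(t)=\Big(\tanh\theta t-\frac{t}{\Delta}\Big)\tanh\theta t\,,\qquad
q(t)=1-\frac{\tanh at}{\tanh\theta t}\,,\qquad q(0)=1-\frac{a}{\theta}\,.
\]

The function $q$ is nonnegative. It is nonincreasing on $[0,\infty)$, because
$y/\sinh y$ decreases for $y>0$ and so
\[
t\,\frac{{\rm d}}{{\rm d}t}\log\frac{\tanh at}{\tanh\theta t}
=\frac{2at}{\sinh 2at}-\frac{2\theta t}{\sinh 2\theta t}\ge 0\,.
\]
The function $\tanh\theta t-t/\Delta$ is concave on $[0,\infty)$, zero at $0$ and
negative at $\Delta$. Hence there is $t_0\ge 0$ with $f\ge 0$ on $[0,t_0]$ and
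$f\le 0$ on $[t_0,\infty)$. On both intervals $f(t)q(t)\ge f(t)q(t_0)$. By
\eqref{eq:rhosigma},
\[
g_2(v)-\lambda\ \ge\ q(t_0)\,\E f(|M|)\ =\ q(t_0)\,(\sigma-\rho)\ \ge\ 0\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bad}]
Let $\mu=\mu_{H,\theta}$, let $\hmu$ be the empirical distribution of the samples,
and put $\nu=\hmu-\mu$. Write $\nu_{\setminus i}$ for the marginal of $\nu$
obtained by summing over $x_i$, and define
\[
\zeta=\sum_x\nu(x)\,x_1x_2=\eC_{12}-\sigma\,,\qquad
\eps=\|\nu_{\setminus 1}\|_1+\|\nu_{\setminus 2}\|_1\,,\qquad
\kappa=\frac{\min_x\mu(x)}{\cosh^2(\theta\Delta+1)}\,.
\]
For $w$ indexed by the vertices other than $1$, and $k\ne 1$, the function
$x_k\tanh\<w,x\>$ does not involve $x_1$. For $j\in S$, the function $x_1x_j$ does
not involve $x_2$. Both are bounded by $1$. Therefore, for every $w$,
\begin{equation}\label{eq:errors}
|\hg_j(w)-g_j(w)|\le\eps\quad\mbox{for }j\in S\,,\qquad
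|\hg_2(w)-g_2(w)-\zeta|\le\eps\,.
\end{equation}
In the same way, \eqref{eq:rhosigma} and \eqref{eq:corr} give
$|\eC_{rk}|\le\rho+\eps$ for all pairs of distinct vertices other than $\{1,2\}$.

We claim that the samples are bad whenever
\begin{equation}\label{eq:event}
\eps<\min(\kappa,\sigma-\rho)\qquad\mbox{and}\qquad\zeta>(1+1/\kappa)\,\eps\,.
\end{equation}
Suppose instead that \eqref{eq:event} holds and that some $\lambda\ge0$ and some
choice of minimizers return $H$. Then $\htheta_{12}\le 0$ and $\htheta_{21}\le 0$.

\medskip\noindent\emph{The penalty is at most $\sigma$.}
The output has an edge, so the fit $w$ at some vertex $r$ is nonzero. Multiply
\eqref{eq:kkt} by $w_k$, sum over $k$, and use $t\tanh t\ge 0$ to get
\[
\lambda\|w\|_1\le\sum_{k\ne r}w_k\eC_{rk}\le(\rho+\eps)\|w\|_1\,.
\]
In the second inequality, a term with $\{r,k\}=\{1,2\}$ can be dropped because
$w_k\le 0<\eC_{12}$. Thus $\lambda\le\rho+\eps\le\sigma$, and Lemma
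\ref{lem:population} provides a vector $v$.

\medskip\noindent\emph{The fit at hub $1$ is close to $v$.}
From now on let $w$ be this fit, and put $u=w-v$ and $d=\|u\|_1$. We have
$u_k(\hg_k(w)-g_k(v))\ge 0$ for every $k$. For $k\in S$ this is the monotonicity of
$\partial|\cdot|$. For $k=2$ it holds because $u_2\le 0$ and
$\hg_2(w)\le\lambda\le g_2(v)$. Summing over $k$ and applying \eqref{eq:errors},
\[
\<u,g(v)-g(w)\>\le\<u,\hg(w)-g(w)\>\le\eps d+u_2\zeta\le\eps d\,.
\]
The left side equals $\E\{\<u,X\>(\tanh\<w,X\>-\tanh\<v,X\>)\}$, whose integrand is
nonnegative. Keep just one configuration $x$ with $\<u,x\>=d$. Since
$|\<v,x\>|\le\theta\Delta$ and $\tanh'=1/\cosh^2$, it contributes at least
$\kappa\,d\min(d,1)$. As $\eps<\kappa$, we conclude that $d\le\eps/\kappa$.

\medskip\noindent\emph{Optimality fails in coordinate $2$.}
Since $\tanh$ is $1$-Lipschitz, $g_2(w)\ge g_2(v)-d\ge\lambda-\eps/\kappa$. By
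\eqref{eq:errors} and \eqref{eq:event},
\[
\hg_2(w)\ge\lambda-\eps/\kappa+\zeta-\eps>\lambda\,.
\]
This contradicts \eqref{eq:kkt} and proves the claim.

\medskip
It remains to bound the probability of bad samples. By the central limit theorem,
$\sqrt{n}\,\nu$ converges in law to a centered Gaussian vector with covariance
${\rm diag}(\mu)-\mu\mu^T$. Since $\mu>0$, the support of this vector is the whole
hyperplane $\sum_x\nu(x)=0$. The second inequality in \eqref{eq:event} defines an
open cone in that hyperplane. The cone is nonempty, because $\nu(x)=x_1x_2$ has
$\eps=0$ and $\zeta>0$, so it has positive Gaussian measure. The first inequality
in \eqref{eq:event} holds with probability tending to $1$. Hence
$\liminf_{n\to\infty}\prob\{\mbox{bad}\}>0$.

Finally, $\prob\{\mbox{bad}\}>0$ for each fixed $n$. Indeed, if $x_1=-x_3$ in every
sample, then $\hg_{1,3}$ and $\hg_{3,1}$ are negative everywhere, and
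\eqref{eq:kkt} shows that the edge $(1,3)$ is never returned. So
$c_0=\inf_n\prob\{\mbox{bad}\}$ is positive.
\end{proof}

\appendix

\section{Correlations in the toy example}\label{app:corr}

For $j\in S$, the conditional mean of $X_j$ given the other spins is
$\tanh(\theta(X_1+X_2))=\frac12(X_1+X_2)\tanh 2\theta$. This gives the second
formula in \eqref{eq:corr}.

Summing out $x_4,\dots,x_{\Delta+2}$ shows that the law of $(X_1,X_2,X_3)$ is
proportional to $e^{\theta x_3(x_1+x_2)}\cosh^{\Delta-1}(\theta(x_1+x_2))$. Hence
\[
\sigma-\rho=2\,\prob\{X_1=X_2\ne X_3\}-2\,\prob\{X_1=X_3\ne X_2\}
\]
is a positive multiple of $e^{-2\theta}(\cosh 2\theta)^{\Delta-1}-1$. It therefore
has the sign of $\varphi(2\theta)-1/(\Delta-1)$, where
\[
\varphi(t)=\frac{\log\cosh t}{t}=\int_0^1\tanh(ty)\,{\rm d}y\,.
\]
On $[0,\infty)$ the function $\varphi$ is concave and increases strictly from $0$
to $1$. So \eqref{eq:threshold} has a unique positive solution, and the first
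formula in \eqref{eq:corr} holds. Since $\cosh(4/3)>2$, we have
$\varphi(4/3)>\frac34\log 2>\frac12$. For $\Delta\ge 3$, concavity then gives
\[
\varphi(4/\Delta)\ge\frac{3}{\Delta}\,\varphi(4/3)>\frac{3}{2\Delta}\ge\frac{1}{\Delta-1}\,,
\]
that is, $\theta_T(\Delta)<2/\Delta$.

\section{Success below the threshold}\label{app:success}

\begin{proof}[Proof of Proposition \ref{pr:success}]
On $mH$, adjacent spins have correlation $\rho$. By \eqref{eq:corr}, all other
pairs have correlation in $[0,\rho']$, where
$\rho'=\max(\sigma,\rho\tanh 2\theta)<\rho$.

Fix a vertex $r$, with neighborhood $\partial r$, and put
$M_r=\sum_{j\in\partial r}X_j$. Let $v$ equal $a\ge0$ on $\partial r$ and $0$
elsewhere. By symmetry,
\[
g_{r,j}(v)=\rho-\frac{\E\{M_r\tanh aM_r\}}{|\partial r|}\quad\mbox{for }j\in\partial r\,,
\]
while $|g_{r,k}(v)|\le\rho'+\Delta a$ for every non-neighbor $k$. The displayed
expression is continuous and strictly decreasing in $a$, and it depends on $r$ only
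through whether $r$ is a hub. Take $\lambda<\rho$ sufficiently close to $\rho$,
independently of $m$. Then for each $r$ there is $a>0$ with $g_{r,j}(v)=\lambda$ on
$\partial r$ and $|g_{r,k}(v)|<\lambda$ elsewhere. So $v$ is the unique minimizer of
the strictly convex function $\E L_r(w)+\lambda\|w\|_1$.

Almost surely, the convex functions $L_r$ and their gradients converge to
$\E L_r$ and its gradient, uniformly on compact sets. The fit at $r$ therefore
converges to $v$. For large $n$ it is positive on $\partial r$. At every
non-neighbor $k$ it satisfies $|\hg_{r,k}|<\lambda$, so it vanishes there by
\eqref{eq:kkt}. As there are finitely many vertices, the proposition follows.
\end{proof}

\end{document}
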